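# A short proof that fermionic unitaries with few non-Gaussian gates are efficiently learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-mode circuit made of arbitrary Gaussian unitaries and a constant number of parity-preserving non-Gaussian gates can be learned in diamond distance in polynomial time. This was proved by Austin, Morales, and Gorshkov, and independently for qubits by Iyer. We give a short, elementary proof covering both the fermionic and the qubit implementation. It rests on one inequality, which turns a single Majorana correlation close to 1 into a commutator bound in spectral norm. The learned circuit needs no ancillas, and the exponent of $n$ in the running time is independent of the number of non-Gaussian gates.

## I. INTRODUCTION

Process tomography reconstructs an unknown unitary from experiments [1], at a cost that is in general exponential in the number of qubits [2]. Polynomial-time algorithms exist for structured families, including shallow circuits [3] and fermionic Gaussian unitaries [4, 5]. Ref. [6] treats several such families together, using access to the inverse of the unitary as well.

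We consider Gaussian circuits interrupted by a few non-Gaussian gates. In the *qubit implementation*, the circuit acts on qubits through the Jordan–Wigner transformation, and its Gaussian gates may change parity. In the *fermionic implementation*, the circuit and all operations of the learner must preserve parity.

Mele and Herasymenko [7] showed how to learn the states that these circuits prepare, and asked about the circuits themselves. Austin, Morales, and Gorshkov [8] answered the question for both implementations, and Iyer [9] answered it for qubits. Both algorithms estimate a correlation matrix, use its singular vectors to confine the circuit to a few modes, and perform tomography on those modes. The difficulty is to show that this survives estimation error.

Ref. [8] bounds the growth of Majorana weight through the circuit and analyzes an enlarged matrix of higher-weight correlations. It then proves a separate decoupling theorem for each implementation, passes to a reduced channel by a swap argument, projects an estimate onto the set of channels, and dilates the result. Ref. [9] instead compares exact and estimated singular subspaces by the Davis–Kahan theorem. This needs a spectral gap, which is created by a sequence of thresholds and by rounding the unknown unitary to a more Gaussian one. A hybrid argument then collects the errors.

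We keep the common outline and replace the error analysis. For the unknown circuit $U$ and *any* two rotated Majorana operators $\gamma(a)$ and $\gamma(b)$, the difference $\gamma(a)U-U\gamma(b)$ is a Gaussian unitary times a polynomial in a constant number of Majorana operators. By Cauchy–Schwarz, its spectral norm is controlled by its normalized Frobenius norm, which the correlation matrix gives exactly. Since $a$ and $b$ are arbitrary, this applies directly to the estimated singular vectors. We then work with operators throughout, and none of the steps in the previous paragraph is needed.

The other ingredients are known. Moving all Gaussian gates to one side is the first step of the compression argument in Ref. [7]. Placing the non-Gaussian part on the last modes and rounding by a polar decomposition are as in Ref. [9]. Localizing an operator by averaging over conjugations appears in Ref. [10], and its Pauli form is used for learning in Ref. [6]. The parity-bit encoding is due to Bravyi and Kitaev [11], and is also used in Ref. [8].

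Section II fixes notation and Sec. III states the theorem. Section IV gives the algorithms and their lemmas. Section V, which the main theorem does not need, extends the argument to the larger class of Ref. [9]. The Appendices contain the remaining proofs.

## II. REVIEW: Majorana operators and Gaussian unitaries

We identify $n$ modes with $n$ qubits through

$$
\gamma_{2k-1}=Z_1\cdots Z_{k-1}X_k,\qquad \gamma_{2k}=Z_1\cdots Z_{k-1}Y_k .
$$

Up to phases, the $4^r$ ordered products of distinct operators among $\gamma_1,\dots,\gamma_{2r}$ are exactly the Pauli strings on the first $r$ qubits. An operator *preserves parity* if it commutes with $Z_1\cdots Z_n$. A parity-preserving gate on consecutive qubits is an even polynomial in the Majorana operators of the corresponding modes, so it is a fermionic gate on those modes.

For $x\in\mathbb R^{2n}$, put $\gamma(x)=\sum_jx_j\gamma_j$, so that $\{\gamma(x),\gamma(y)\}=2x^Ty$. Each $O\in\mathrm O(2n)$ has a *Gaussian unitary* $G_O$, unique up to a phase, with

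$$
G_O\,\gamma(x)\,G_O^\dagger=\gamma(Ox).
$$

For $O\in\mathrm{SO}(2n)$, a decomposition into Givens rotations writes $G_O$, in polynomial time, as a product of $O(n^2)$ gates $\exp(\theta\gamma_j\gamma_{j+1})$. Each of these preserves parity and acts on one or two adjacent qubits. See Ref. [12] for background.

We write $\tau=2^{-n}\operatorname{tr}$ for the normalized trace, $\|\cdot\|$ for the spectral norm, and $|\cdot|$ for the Euclidean norm. A $p\times p$ matrix with entries of modulus at most $\alpha$ has spectral norm at most $p\alpha$. The diamond distance between the channels of two unitaries satisfies

$$
\mathcal D_\diamond(\mathcal U,\mathcal V):=\tfrac12\max_\rho\big\|((\mathcal U-\mathcal V)\otimes\mathcal I)(\rho)\big\|_1\le\min_\theta\|U-e^{i\theta}V\|. \tag{1}
$$

Indeed, the maximum is attained at a pure state, and the trace distance of two pure states is at most the distance between their vectors. As in Ref. [8], we treat standard matrix decompositions as exact polynomial-time operations.

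## III. RESULT

The learner may apply an unknown unitary of the form

$$
U=G_tK_t\cdots G_1K_1G_0 . \tag{2}
$$

Each $G_i$ is Gaussian. Each $K_i$ is a unitary that is an even polynomial in at most $\kappa$ of the $\gamma_j$. This includes every gate generated by an even Majorana string of weight at most $\kappa$. In the fermionic implementation, the $G_i$ also preserve parity. We may assume $\kappa,t\ge1$, and we set

$$
m=\min\{n,\lceil\kappa t/2\rceil\},\qquad r=n-m,\qquad d=2^m .
$$

In an expression such as $I\otimes v$, the factors act on the first $r$ and the last $m$ qubits.

**Theorem 1.** Let $\epsilon,\delta\in(0,1)$. In either implementation, there is an algorithm that outputs $A,B\in\mathrm{SO}(2n)$ and a $d\times d$ unitary $v$ such that, with probability at least $1-\delta$, the ancilla-free circuit

$$
V=G_A(I\otimes v)G_B^\dagger
$$

satisfies $\mathcal D_\diamond(\mathcal U,\mathcal V)\le\epsilon$. The algorithm accesses $U$

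$$
O\big(n^8d^{16}\epsilon^{-4}\log(2n/\delta)\big)
$$

times and takes $\mathrm{poly}(n,d,\epsilon^{-1},\log\delta^{-1})$ classical time. Each input state is prepared, and each output is measured, with $\mathrm{poly}(n)$ gates. In the fermionic implementation, all these gates and all gates of $V$ preserve parity.

For constant $\kappa$ and $t$, this contains Theorem 1 of Ref. [8], which allows the learned circuit $2m$ ancillary qubits or $2m+1$ ancillary modes. As in Ref. [9], the cost remains polynomial for $\kappa t=O(\log n)$. Neither $U^\dagger$ nor a controlled $U$ is used. The learning experiments need no ancilla in the qubit implementation and one extra mode in the fermionic implementation.

The algorithm has two steps. Algorithm 1 finds $A$ and $B$ such that $W=G_A^\dagger UG_B$ is close to an operator on the last $m$ qubits. Algorithm 2 reads off that operator up to a scalar and rounds it to a unitary.

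## IV. METHODS

Define the real $2n\times2n$ correlation matrix

$$
C_{jk}=\tau(\gamma_jU\gamma_kU^\dagger).
$$

The next lemma is the only place where the form (2) is used. It is proved in Appendix A.

**Lemma 2** (Correlations control the spectral norm).

(a) There is a subspace of $\mathbb R^{2n}$, of dimension at least $2r$, on which $|Cb|=|b|$.

(b) For all unit vectors $a,b\in\mathbb R^{2n}$,

$$
\|\gamma(a)U-U\gamma(b)\|^2\le8d^2\,(1-a^TCb). \tag{3}
$$

Both algorithms collect their data by one standard experiment (see, e.g., Ref. [13]).

**Lemma 3** (Estimating a Pauli correlation). Let $R$ be an $n$-qubit unitary and let $P,Q$ be Pauli strings. One can estimate $\tau(PRQR^\dagger)$ within $\alpha$, with failure probability at most $\beta$, from $\lceil2\alpha^{-2}\ln(2/\beta)\rceil$ runs. A run starts in $|0^n\rangle$, applies $R$ between two layers of single-qubit gates, and measures in the computational basis.

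*Proof.* Prepare a uniformly random member of a product eigenbasis of $Q$, apply $R$, and measure $P$. The outcome times the eigenvalue of the input is a $\pm1$ random variable with mean $\tau(PRQR^\dagger)$. Apply Hoeffding's inequality. ∎

We use the two accuracy parameters

$$
\xi=\frac{\epsilon}{8d^3},\qquad \eta=\Big(\frac{\xi}{8nd}\Big)^2 .
$$

### A. Algorithm 1

> **Algorithm 1: learning the Gaussian unitaries.**
>
> 1. Estimate every entry of $C$ within $\eta/(2n)$, obtaining $\hat C$.
> 2. Compute a real singular-value decomposition $\hat C=A\Sigma B^T$, with the singular values in decreasing order.
> 3. If $\det A=-1$, negate the last column of $A$. Do the same for $B$. Return $A$ and $B$.

**Lemma 4** (Reduction to $m$ qubits). Suppose the estimates in Algorithm 1 have the stated accuracy, and let $W=G_A^\dagger UG_B$. There is a $d\times d$ matrix $w$ with

$$
\|w\|\le1,\qquad\|W-I\otimes w\|\le\xi. \tag{4}
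$$

If $U$ preserves parity, so does $w$.

The proof is in Appendix A. It applies Eq. (3) to the columns of $A$ and $B$, and then averages over Pauli strings.

### B. Algorithm 2

Here $P,Q$ range over the $m$-qubit Pauli strings, and the matrix indices $i,j,k,l$ range over $\{0,1\}^m$.

> **Algorithm 2: learning the remaining gate.**
>
> 1. For all $P,Q$, estimate $\tau[(I\otimes P)W(I\otimes Q)W^\dagger]$ within $\xi$, obtaining $\hat T_{PQ}$.
> 2. Compute $F_{ij,kl}=d^{-1}\sum_{P,Q}P_{ik}Q_{lj}\hat T_{PQ}$.
> 3. Choose $(k,l)$ maximizing the real number $F_{kl,kl}$, and set $N_{ij}=F_{ij,kl}$. In the fermionic implementation, reset $N_{ij}$ to zero when $i$ and $j$ have different parity.
> 4. Return the polar factor $v=N(N^\dagger N)^{-1/2}$, or $v=I$ if $N$ is singular.

The number $F_{ij,kl}$ estimates $w_{ij}\overline{w_{kl}}$, so $N$ estimates a scalar multiple of $w$. The choice of $(k,l)$ keeps the scalar away from zero.

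**Lemma 5** (Recovering the gate). Suppose Eq. (4) holds and the estimates in Algorithm 2 have the stated accuracy. In the fermionic implementation, suppose also that $w$ preserves parity. Then $\|W-e^{i\theta}I\otimes v\|\le\epsilon$ for some $\theta$.

Appendix B proves this lemma and deduces Theorem 1 for qubits. Appendix C runs the same experiments with parity-preserving gates.

## V. GAUSSIAN DIMENSION

Ref. [9] learns a larger class, the unitaries of *Gaussian dimension* at least $2r$. For these there are orthonormal vectors $f_1,\dots,f_{2r}$ and real vectors $g_j$ with $U\gamma(f_j)U^\dagger=\gamma(g_j)$. Theorem 1 holds for this class too, with $m=n-r\ge1$, because Lemma 2 does.

The anticommutation relations make the $g_j$ orthonormal, and $Cf_j=g_j$. This gives part (a).

For part (b), let $\Delta=\gamma(a)U-U\gamma(b)$. Equation (A1) below holds for every unitary, so it suffices to show $\|\Delta\|^2\le4d^2\tau(\Delta^\dagger\Delta)$ for all $a,b$. This statement is unchanged if $U$ is multiplied by Gaussian unitaries on either side. We may therefore assume that $U$ commutes with $\gamma_1,\dots,\gamma_{2r}$, so that $U=I\otimes u$. Then

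$$
\Delta=\gamma(z)\otimes u+Z^{\otimes r}\otimes y,
$$

where $z$ consists of the first $2r$ coordinates of $a-b$, and $y$ is a $d\times d$ matrix. The two terms are orthogonal in the trace inner product. Hence

$$
\|\Delta\|^2\le(|z|+\|y\|)^2\le(1+d)\big(|z|^2+\|y\|^2/d\big)\le(1+d)\,\tau(\Delta^\dagger\Delta),
$$

which is enough.

## VI. CONCLUSION

The learning theorem of Ref. [8] follows from Eq. (3), a Pauli average, and tomography of one small matrix. The same error analysis serves both implementations. We have not optimized the exponents. It would be interesting to know whether the $1/\epsilon$ query scaling known for Gaussian unitaries [5] can be reached here by a comparably short argument.

## Appendix A: Details of Algorithm 1

*Proof of Lemma 2.* Let $H_i=G_i\cdots G_0$, and write $H_t=G_O$. Equation (2) becomes

$$
U=G_O\,u,\qquad u=(H_{t-1}^\dagger K_tH_{t-1})\cdots(H_0^\dagger K_1H_0).
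$$

Each factor of $u$ is an even polynomial in at most $\kappa$ operators $\gamma(x)$. So $u$ is an even polynomial in $\{\gamma(x):x\in S\}$, for a subspace $S\subseteq\mathbb R^{2n}$ of dimension at most $2m$.

(a) If $b\perp S$, then $\gamma(b)$ anticommutes with $\gamma(x)$ for every $x\in S$, so it commutes with $u$. Thus $U\gamma(b)U^\dagger=\gamma(Ob)$, which gives $Cb=Ob$. The subspace $S^\perp$ has dimension at least $2r$.

(b) Put $\Delta=\gamma(a)U-U\gamma(b)$. Expanding the product gives

$$
\tau(\Delta^\dagger\Delta)=2-2a^TCb. \tag{A1}
$$

Let $f_1,\dots,f_q$ be an orthonormal basis of the span of $S$, $O^Ta$, and $b$. Then $q\le2m+2$, and

$$
G_O^\dagger\Delta=\gamma(O^Ta)\,u-u\,\gamma(b)=\sum_{J\subseteq\{1,\dots,q\}}c_J\,\Gamma_J,
$$

where $\Gamma_J$ is the ordered product of the $\gamma(f_j)$ with $j\in J$. Conjugation by a single Gaussian unitary turns the $\Gamma_J$ into distinct Pauli strings, up to phases. They are therefore unitary, and orthonormal with respect to $\tau$. By Cauchy–Schwarz,

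$$
\|\Delta\|^2\le\Big(\sum_J|c_J|\Big)^2\le2^q\sum_J|c_J|^2\le4d^2\,\tau(\Delta^\dagger\Delta).
$$

Together with Eq. (A1), this is Eq. (3). ∎

*Proof of Lemma 4.* We have $\|\hat C-C\|\le\eta$. By Lemma 2(a), $|\hat Cb|\ge(1-\eta)|b|$ on a subspace of dimension $2r$. By the min–max principle, the $2r$ largest singular values of $\hat C$ are at least $1-\eta$.

Let $a_j$ and $b_j$ be the columns of $A$ and $B$. For $j\le2r$, they are unaffected by step 3, and

$$
a_j^TCb_j\ge a_j^T\hat Cb_j-\eta\ge1-2\eta .
$$

Since $G_A[\gamma_j,W]G_B^\dagger=\gamma(a_j)U-U\gamma(b_j)$, Lemma 2(b) gives

$$
\|[\gamma_j,W]\|\le4d\sqrt\eta,\qquad j\le2r.
$$

Up to a phase, a Pauli string $P$ on the first $r$ qubits is a product of at most $2n$ of these $\gamma_j$. Hence $\|W-PWP\|=\|[P,W]\|\le8nd\sqrt\eta=\xi$.

Now average $PWP$ over all such $P$. This removes every Pauli component of $W$ that is nontrivial on the first $r$ qubits, so the average has the form $I\otimes w$. Equation (4) follows from the triangle inequality. If $U$ preserves parity, then so do $W$ (as $A,B\in\mathrm{SO}(2n)$), each $PWP$, and their average. ∎

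## Appendix B: Details of Algorithm 2

*Proof of Lemma 5.* By Eq. (4), replacing both occurrences of $W$ by $I\otimes w$ changes each measured correlation by at most $2\xi$. Therefore

$$
\big|\hat T_{PQ}-d^{-1}\operatorname{tr}(PwQw^\dagger)\big|\le3\xi .
$$

The Pauli expansion $|k\rangle\langle i|=d^{-1}\sum_PP_{ik}P$ gives

$$
w_{ij}\overline{w_{kl}}=\operatorname{tr}\big(|k\rangle\langle i|\,w\,|j\rangle\langle l|\,w^\dagger\big)=d^{-2}\sum_{P,Q}P_{ik}Q_{lj}\operatorname{tr}(PwQw^\dagger).
$$

Exactly $d^2$ of the coefficients $P_{ik}Q_{lj}$ are nonzero, and these have modulus 1. So, for all indices,

$$
|F_{ij,kl}-w_{ij}\overline{w_{kl}}|\le3d\xi. \tag{B1}
$$

By Eq. (4), each column of $w$ has length at least $1-\xi$, so some entry has squared modulus at least $(1-\xi)^2/d$. By Eq. (B1), the pair $(k,l)$ chosen in step 3 satisfies

$$
|w_{kl}|^2\ge\frac{(1-\xi)^2}{d}-6d\xi\ge\frac{1-8d^2\xi}{d}\ge\frac1{d^2},
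$$

where we used $8d^2\xi=\epsilon/d\le1/2$ and $d\ge2$.

Let $\tilde N=N/\overline{w_{kl}}$. By Eq. (B1), every entry of $\tilde N-w$ has modulus at most $3d^2\xi$. This includes any entries reset in step 3, because $w$ vanishes there. Thus

$$
\|W-I\otimes\tilde N\|\le\xi+3d^3\xi\le\epsilon/2 .
$$

Since $W$ is unitary, all singular values of $\tilde N$ are within $\epsilon/2$ of 1. So $\tilde N$ is invertible and lies within $\epsilon/2$ of its polar factor, which is obtained by replacing those singular values by 1. That factor equals $v$ up to a phase, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 1 for the qubit implementation.* Run Algorithms 1 and 2, using Lemma 3 with $R=U$ and $R=W$, respectively. Each run accesses $U$ once and uses $O(n^2)$ known one- and two-qubit gates.

Give each of the $4n^2$ estimates in Algorithm 1 failure probability $\delta/(8n^2)$. Give each of the $d^4$ estimates in Algorithm 2 failure probability $\delta/(2d^4)$. With probability at least $1-\delta$, all estimates are accurate. In that case, Lemmas 4 and 5 and $U=G_AWG_B^\dagger$ give $\|U-e^{i\theta}V\|\le\epsilon$. Equation (1) gives the diamond-distance bound.

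The number of accesses to $U$ is

$$
O\big(n^4\eta^{-2}\log(2n/\delta)+d^4\xi^{-2}\log(2d/\delta)\big)=O\big(n^8d^{16}\epsilon^{-4}\log(2n/\delta)\big).
$$

The classical work consists of averaging the outcomes and linear algebra on matrices of size $\mathrm{poly}(n,d)$. ∎

## Appendix C: The fermionic implementation

*Proof of Theorem 1 for the fermionic implementation.* The error analysis and the number of accesses are unchanged. We only need to check that the output and the experiments preserve parity.

*The output.* The gates of $G_A$ and $G_B^\dagger$ preserve parity because $A,B\in\mathrm{SO}(2n)$. By step 3 of Algorithm 2, $N$ is block diagonal with respect to parity, and hence so is $v$. Thus $I\otimes v$ is a fermionic gate on the last $m$ modes.

*The experiments.* Append one mode and use the encoding [11]

$$
E|x\rangle=|x\rangle\,|x_1\oplus\cdots\oplus x_n\rangle .
$$

The state $E|0^n\rangle$ is the vacuum. Measuring the first $n$ occupation numbers of $E|\psi\rangle$ reproduces a computational-basis measurement of $|\psi\rangle$. Since $U$ preserves parity, applying it to the first $n$ modes sends $E|\psi\rangle$ to $EU|\psi\rangle$.

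It remains to encode a known gate $g$ acting on a set $J$ of one or two qubits. Let $\Lambda$ add the bits in $J$ to the extra bit modulo 2, and put $\tilde g=\Lambda g\Lambda$. The extra bit of $\Lambda E|x\rangle$ depends only on the bits outside $J$, so $\tilde gE=Eg$. Conjugation by $\Lambda$ maps $Z_{n+1}\prod_{j\in J}Z_j$ to $Z_{n+1}$, which commutes with $g$. Hence $\tilde g$ preserves parity.

The gate $\tilde g$ acts on at most three qubits. These can be brought together, and returned afterwards, by $O(n)$ swaps of adjacent qubits, which also preserve parity. Every run can therefore be performed from the vacuum, with the same outcome distribution, using one access to $U$ and $O(n^3)$ fermionic gates on at most three consecutive modes each. ∎
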